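# The Minimax Complexity of Zeroth-Order Nonconvex Block Optimization with Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy function values are needed to find a stationary point of a smooth nonconvex function whose variables are split into blocks. Let each value carry independent noise of variance $\tau^2$, and let $\Delta$ be the initial gap. For small $\epsilon$, reaching $\|\nabla f\|^2\le\epsilon$ takes $\Theta(\mathcal S^2\tau^2\Delta/\epsilon^3)$ evaluations, where $\mathcal S$ is an explicit function of the block sizes and the smoothness constants. The implied constants are absolute. The lower bound holds for all randomized algorithms, provided that 32 coordinates lie in blocks of nearly maximal constant. For one block, $\mathcal S^2=n^2L_f^3$, so the classical random perturbation rate is optimal in every dimension $n\ge32$. For $b$ equal blocks with constant $\hat L$, $\mathcal S^2=n^2\hat L^2\min\{L_f,b\hat L\}$. Blocks of unequal size are treated under matrix smoothness. Under that assumption the same law holds for constrained composite problems, up to a power of $\log n$.

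## 1 Introduction

We consider the nonconvex problem
$$f^*=\inf_{x\in\mathbb R^n}f(x)\tag{1.1}$$
and its composite version
$$\Phi^*=\inf_{x\in X}\{\Phi(x)=f(x)+\chi(x)\}.\tag{1.2}$$
Here $X=X_1\times\cdots\times X_b$ is a product of closed convex sets $X_s\subseteq\mathbb R^{n_s}$, and $\chi(x)=\sum_s\chi_s(x^{(s)})$ with each $\chi_s$ finite and convex. The function $f$ is known only through noisy values.

Yu and Ho [17] carried random block methods [4, 9] over to the zeroth-order setting. They reached a squared gradient norm of $\epsilon$ with $O(b^2n/\epsilon^2)$ evaluations. They then asked how far the influence of $b$ and of the largest block Lipschitz constant $\hat L$ can be reduced. Their oracle, like that of Ghadimi and Lan [6], evaluates one random sample at two points, so most of the noise cancels in a finite difference. This is impossible when the values come from separate measurements. We answer their question in the model with independent errors, which goes back to Kiefer and Wolfowitz [7].

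To our knowledge, the complexity in this model was open even for $b=1$. Random perturbation methods in the style of Spall [14] use $O(n^2/\epsilon^3)$ evaluations [1]. The lower bounds inherited from strongly convex problems [13] have order $n^2/\epsilon^2$. The recent bounds of Zhang et al. [19] and Xia and Yuan [16] concern reusable samples. They are linear in $n$, and they need the dimension to grow with the accuracy, as in [2]. For exact gradients, lower bounds in fixed dimension were obtained by Zhou, Liu and Suzuki [20] and in [21]. For exact values, the trace of the curvature can replace the dimension [11, 18]. With noisy values, the governing quantity turns out to be the trace of the $3/2$ power of the curvature.

Our contributions are as follows.

(**i**) We prove that every randomized algorithm needs $\Omega(\mathcal S^2\tau^2\Delta/\epsilon^3)$ evaluations (Theorem 5), with $\mathcal S$ defined in (2.2). For $b=1$ this settles the joint dependence on dimension, noise, smoothness, gap and accuracy in every dimension $n\ge32$.

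(**ii**) We give a method that attains this bound (Theorem 1). For $b$ blocks of equal size and equal constant, the complexity is
$$\Theta\Big(n^2\hat L^2\min\{L_f,b\hat L\}\,\frac{\tau^2\Delta}{\epsilon^3}\Big).\tag{1.3}$$
Thus exactly one factor $b$ is unavoidable when only block constants are known. A global constant $L_f\le b\hat L$ reduces that factor to $L_f/\hat L$. At $L_f=b^{1/3}\hat L$, (1.3) is smaller by a factor $b^{2/3}$ than both the bound that ignores the blocks and the bound for perturbing one block at a time.

(**iii**) For (1.2) we give a method that perturbs and projects a random set of blocks. It attains the lower bound up to a power of $\log n$ (Theorem 3) and needs no bound on $\|\nabla f\|$.

**Notation.** Write $I_n=(U_1,\dots,U_b)$, $x^{(s)}=U_s^Tx$, $\nabla_sf=U_s^T\nabla f$ and $H_{ss}=U_s^THU_s$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a random variable, $\|Y\|_4=(\mathbb EY^4)^{1/4}$. The closed ball is $B(x,r)$. The letters $c,C$ denote positive absolute constants.

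## 2 Preliminary

**Assumption 1.** The $k$th oracle call, made at any $x\in\mathbb R^n$, returns $\hat f(x)=f(x)+\zeta_k$. The $\zeta_k$ are i.i.d. and independent of the algorithm's random choices. They have mean zero and variance at most $\tau^2$.

As in [17], the query points need not lie in $X$.

**Assumption 2.** The gradient $\nabla f$ is $L_f$-Lipschitz, and
$$\|\nabla_sf(x+U_sh)-\nabla_sf(x)\|\le L_s\|h\|,\qquad s=1,\dots,b,$$
where $0<L_s\le L_f$. The initial point satisfies $\Phi(x_1)-\Phi^*\le\Delta$, with $\Phi=f$ for (1.1).

These are the Lipschitz conditions on $f$ used in [17]. Put $\hat L=\max_sL_s$, $\check L=\min_sL_s$ and $\bar L=\sum_sL_s$. Some results use the following stronger, two-sided form of the matrix smoothness of [12].

**Assumption 3.** There is a matrix $H\succeq0$, unknown to the algorithm, with $\|H\|\le L_f$ and $\|H_{ss}\|\le L_s$, such that
$$|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac12h^THh\qquad\text{for all }x,h.\tag{2.1}$$

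For example, $f(x)=\sum_i\ell_i(a_i^Tx)$ with $|\ell_i''|\le1$ satisfies (2.1) with $H=\sum_ia_ia_i^T$.

Sort the blocks into *classes* $\mathcal B_j=\{s:2^j\le n_s<2^{j+1}\}$, and let $\Gamma_j=\sum_{s\in\mathcal B_j}L_s$. Define
$$K_s=\min\{L_f,\Gamma_j\}\ \text{ for }s\in\mathcal B_j,\qquad \mathcal S=\sum_{s=1}^bn_sL_s\sqrt{K_s}.\tag{2.2}$$

Each nonempty class with $\Gamma_j\le L_f$ is called a *group*. The classes with $\Gamma_j>L_f$, if there are any, together form one further group $g_*$. On a group $g$ the numbers $K_s$ have a common value $K_g$. Put
$$r_g=\frac1{K_g}\sum_{s\in g}n_sL_s,\qquad \mathcal S_g=r_gK_g^{3/2},\qquad\text{so that }\ \mathcal S=\sum_g\mathcal S_g.$$
There are at most $\log_2(2n)$ groups. For $g\ne g_*$, the number $r_g$ is an average of the sizes of its blocks. Hence each interval $[2^j,2^{j+1})$ contains $r_g$ for at most two groups.

For smoothing parameters $\mu_s>0$ and $u\sim N(0,I_n)$, let
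$$\Sigma=\operatorname{diag}(\mu_s^2I_{n_s}),\quad f_\Sigma(x)=\mathbb Ef(x+\Sigma^{1/2}u),\quad a=\sum_sn_sL_s\mu_s^2,\quad V=\sum_s\frac{n_sL_s}{\mu_s^2}.$$
The function $f_\Sigma$ inherits the Lipschitz conditions and (2.1). Gaussian integration by parts gives, as in [10],
$$\nabla f_\Sigma(x)=\mathbb E\nabla f(x+\Sigma^{1/2}u)=\mathbb E\big[(f(x+\Sigma^{1/2}u)-f(x))\,\Sigma^{-1/2}u\big].\tag{2.3}$$

**Lemma 1.** *Under Assumption 2, $|f_\Sigma-f|\le a/2$ and $\|\nabla f_\Sigma-\nabla f\|^2\le4L_fa$ everywhere.*

*Proof.* Add the independent centered perturbations one block at a time. Block $s$ changes the expectation by at most $n_sL_s\mu_s^2/2$, which proves the first bound.

The function $q=f_\Sigma-f$ therefore has oscillation at most $a$, and its gradient is $2L_f$-Lipschitz. A gradient step lowers $q$ by at least $\|\nabla q\|^2/(4L_f)$. This proves the second bound. ∎

**Lemma 2.** *Under Assumption 3, if $\mu_s^2=\mu^2/\sqrt{K_s}$, then for every $x$*
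$$\mathbb E\|\nabla f(x+\Sigma^{1/2}u)\|^2\le\|\nabla f_\Sigma(x)\|^2+22\mu^2\mathcal S.$$

*Proof.* By (2.3) and the Gaussian Poincaré inequality, it suffices to show that $\|\nabla^2f\,\Sigma^{1/2}\|_F^2\le22\mu^2\mathcal S$ almost everywhere. By (2.1), $\nabla^2f=H^{1/2}EH^{1/2}$ almost everywhere, for a matrix $E=E(x)$ with $\|E\|\le1$.

Let $U_g$ collect the columns of the blocks in $g$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\|H^{1/2}U_g\|^2\le K_g$. Also $\|H^{1/2}U_g\|_F^2\le r_gK_g$. It follows that
$$\|U_g^T\nabla^2f\,U_{g'}\|_F^2\le\min\{r_g,r_{g'}\}K_gK_{g'}.$$
Put $w_{gg'}=(\min\{r_g,r_{g'}\}/\max\{r_g,r_{g'}\})^{1/3}$. Then
$$\frac{\|\nabla^2f\,\Sigma^{1/2}\|_F^2}{\mu^2}\le\sum_{g,g'}\min\{r_g,r_{g'}\}K_gK_{g'}^{1/2}\le\sum_{g,g'}w_{gg'}\mathcal S_g^{2/3}\mathcal S_{g'}^{1/3}\le\sum_{g,g'}w_{gg'}\frac{2\mathcal S_g+\mathcal S_{g'}}3.$$
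Each dyadic interval contains at most two of the $r_g$. So the symmetric matrix $(w_{gg'})$ has row sums at most $2(1+2\sum_{i\ge0}2^{-i/3})<22$. ∎

## 3 Unconstrained nonconvex optimization: ZS-SBP

The zeroth-order stochastic method with simultaneous block perturbation (ZS-SBP) probes all blocks at once, each at its own scale.

> **ZS-SBP method**
>
> **Input:** $x_1\in\mathbb R^n$, smoothing parameters $\mu_s$, stepsize $\alpha$, iteration limit $T$.
>
> **Step 0:** Draw $R$ uniformly from $\{1,\dots,T\}$.
>
> **Step $k=1,\dots,R-1$:** Draw $u_k\sim N(0,I_n)$ and set
> $$G_k=\big(\hat f(x_k+\Sigma^{1/2}u_k)-\hat f(x_k)\big)\Sigma^{-1/2}u_k,\qquad x_{k+1}=x_k-\alpha G_k.$$
>
> **Output:** $x_R$, and $\bar x=x_R+\Sigma^{1/2}u$ with a fresh $u\sim N(0,I_n)$.

Throughout this section,
$$\alpha=\frac{\epsilon}{16C_1V\tau^2},\qquad T=\Big\lceil\frac{8\Delta}{\alpha\epsilon}\Big\rceil,\tag{3.1}$$
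where $C_1$ is a sufficiently large absolute constant.

### 3.1 Matrix smooth objective function

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon\le\check L\min\{\tau,\Delta\}$. Choose $\mu_s^2=\epsilon/(44\,\mathcal S\sqrt{K_s})$. Then $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon$, and the number of oracle calls is at most $C\mathcal S^2\tau^2\Delta/\epsilon^3$.*

*Proof.* Since $K_s\ge\check L$ and $\mathcal S\ge\check L^{3/2}$, we have
$$V=\frac{44\,\mathcal S^2}\epsilon,\qquad a\le\frac\epsilon{\check L}\le\min\{\tau,\Delta\},\qquad\|\Sigma\|\le\frac\epsilon{\check L^2}\le\frac{\tau^2}\epsilon.$$

Condition on $x_k$. Put $m=\|\nabla f_\Sigma(x_k)\|$, $h=\Sigma^{1/2}u_k$ and $Y=f(x_k+h)-f(x_k)$. By Lemma 1 and (2.1) for $f_\Sigma$,
$$|Y|\le|\langle\nabla f_\Sigma(x_k),h\rangle|+\tfrac12h^THh+a.\tag{3.2}$$
The $L^4$ norm of a nonnegative Gaussian quadratic form is at most $C$ times its mean, and $\mathbb Eh^THh\le a$. Hence $\|Y\|_4^2\le C\tau^2(1+m^2/\epsilon)$.

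The form $Q=u_k^T\Sigma^{-1/2}H\Sigma^{-1/2}u_k$ has mean at most $V$. By Cauchy–Schwarz,
$$\mathbb EG_k^THG_k\le\mathbb E[Y^2Q]+2\tau^2\mathbb EQ\le CV\tau^2(1+m^2/\epsilon).$$
Together with (2.1) and (2.3), this gives
$$\mathbb Ef_\Sigma(x_{k+1})\le f_\Sigma(x_k)-\alpha m^2+C_1\alpha^2V\tau^2(1+m^2/\epsilon).\tag{3.3}$$

By (3.1), the last term equals $\alpha(\epsilon+m^2)/16$. Also $f_\Sigma(x_1)-\inf f_\Sigma\le\Delta+a\le2\Delta$. Summing (3.3) over $k=1,\dots,T$ yields
$$\mathbb E\|\nabla f_\Sigma(x_R)\|^2\le\frac{16}{15}\Big(\frac{2\Delta}{\alpha T}+\frac\epsilon{16}\Big)\le\frac\epsilon3.\tag{3.4}$$
By Lemma 2, $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon/3+\epsilon/2$. The method makes at most $2T$ calls. The rounding in $T$ is harmless because $\mathcal S^2\tau^2\Delta/\epsilon^3\ge1$. ∎

**Remark 1.** The perturbed output is what allows the blocks to be probed at very different scales. At $x_R$ one has to bound a smoothing bias, and a wide perturbation of one block can bias the gradient in another. At $\bar x$ one only has to bound a variance.

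### 3.2 Block Lipschitz objective function

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\epsilon\le\check L\min\{\tau\check L/L_f,\Delta\}$. Put $\mathcal T=\sum_sn_sL_s$ and choose $\mu_s^2=\mu^2=\epsilon/(24L_f\mathcal T)$. Then $\mathbb E\|\nabla f(x_R)\|^2\le\epsilon$, and the number of oracle calls is at most $CL_f\mathcal T^2\tau^2\Delta/\epsilon^3$.*

*Proof.* Now $V=\mathcal T/\mu^2$ and $a=\epsilon/(24L_f)\le\Delta$. Keep the notation of the previous proof. Write $G_k=G^0+Z$, where $G^0=Yu_k/\mu$, $Z=(\zeta-\zeta')u_k/\mu$, and $\zeta,\zeta'$ are the two oracle errors. By $L_f$-smoothness,
$$f_\Sigma(x_{k+1})\le f_\Sigma(x_k-\alpha Z)-\alpha\langle\nabla f_\Sigma(x_k),G^0\rangle+\alpha^2L_f\big(\|Z\|\|G^0\|+\|G^0\|^2\big).$$
Given $\zeta$ and $\zeta'$, the vector $Z$ is an isotropic Gaussian. Lemma 1, applied to $f_\Sigma$, gives $\mathbb Ef_\Sigma(x_k-\alpha Z)\le f_\Sigma(x_k)+\alpha^2V\tau^2$.

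Inequality (3.2) holds with $H$ replaced by $L_fI_n$. Each of $\mu\sqrt\epsilon$, $L_f\mu^2n$ and $a$ is at most $\epsilon/\check L\le\tau\check L/L_f$. Thus $\|Y\|_4\le C\tau(\check L/L_f)(1+m/\sqrt\epsilon)$. Since $n\check L\le\mathcal T$,
$$L_f\,\mathbb E\big(\|Z\|\|G^0\|+\|G^0\|^2\big)\le\frac{CL_fn}{\mu^2}\big(\tau\|Y\|_4+\|Y\|_4^2\big)\le CV\tau^2(1+m^2/\epsilon).$$
So (3.3) and (3.4) hold again. Lemma 1 gives $\|\nabla f-\nabla f_\Sigma\|^2\le\epsilon/6$, and therefore $\mathbb E\|\nabla f(x_R)\|^2\le2\epsilon/3+\epsilon/3$. The number of calls is at most $2T$. ∎

## 4 Constrained composite optimization: ZS-RBP

For $x\in X$ and $G\in\mathbb R^{n_s}$, define
$$P_s(x,G)=\arg\min_{y\in X_s}\big\{\langle G,y\rangle+\chi_s(y)+6L_s\|y-x^{(s)}\|^2\big\},$$
$$\mathcal P_s(x)=12L_s\big(x^{(s)}-P_s(x,\nabla_sf(x))\big).$$
The vector $\mathcal P=(\mathcal P_1,\dots,\mathcal P_b)$ is the generalized gradient of [17], taken with Euclidean distance and block stepsizes $1/(12L_s)$. For problem (1.1) it equals $\nabla f$.

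We use central differences along a random orthonormal basis (compare [8]). This estimator is exact on linear functions, so its error does not depend on $\|\nabla f\|$.

**Lemma 3.** *Let $\phi:\mathbb R^d\to\mathbb R$ have a $\varrho$-Lipschitz gradient, where $\varrho\ge1$, and let it be observed as in Assumption 1. Let $0<\delta^2\le\tau$. Let $\hat G$ be the average of $\lceil d\tau^2/\delta^4\rceil$ independent copies of*
$$\sum_{i=1}^d\frac{\hat\phi(\delta q_i)-\hat\phi(-\delta q_i)}{2\delta}\,q_i,$$
*where $(q_i)$ is a uniformly random orthonormal basis. Then $\mathbb E\|\hat G-\nabla\phi(0)\|^2\le2\varrho^2\delta^2$, and at most $4d^2\tau^2/\delta^4$ calls are used.*

*Proof.* See Appendix. ∎

The method with random block projection (ZS-RBP) works on a random set $J$ of blocks, of total dimension $n_J$. The set satisfies $\operatorname{Prob}\{s\in J\}=p_s=L_s/K$ and is drawn by one of two rules.

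- **Rule I.** $J$ is a single block. Here $K=\bar L$, and we put $\omega=1$.
- **Rule II.** Blocks enter $J$ independently. Here $K=\min\{L_f,\bar L\}$, and we put $\omega=8\ln(3n)$.

In both cases let $\mathcal Q=K\,\mathbb En_J^{2/3}$.

> **ZS-RBP method**
>
> **Input:** $x_1\in X$, a sampling rule, $\gamma=\epsilon/(288\omega^3\mathcal Q)$, $T=\lceil288K\Delta/\epsilon\rceil$.
>
> **Step 0:** Draw $R$ uniformly from $\{1,\dots,T\}$.
>
> **Step $k=1,\dots,R-1$:** Draw $J$. If $J\ne\emptyset$, compute the estimator $\hat G$ of Lemma 3, with $\delta^2=\gamma n_J^{2/3}$, for
> $$\phi(y)=f\Big(x_k+\sum_{s\in J}L_s^{-1/2}U_sy^{(s)}\Big).$$
> Set $x_{k+1}^{(s)}=P_s(x_k,\sqrt{L_s}\,\hat G^{(s)})$ for $s\in J$, and $x_{k+1}^{(s)}=x_k^{(s)}$ otherwise.
>
> **Output:** $x_R$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\epsilon\le\check L\min\{\tau,\Delta\}$. For Rule II, let Assumption 3 hold as well. Then $\mathbb E\|\mathcal P(x_R)\|^2\le\epsilon$. The expected number of oracle calls is at most*
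$$C\Big(\sum_sn_s^{2/3}L_s\Big)^3\frac{\tau^2\Delta}{\epsilon^3}\quad\text{for Rule I},\qquad C\ln^7(3n)\,\frac{\mathcal S^2\tau^2\Delta}{\epsilon^3}\quad\text{for Rule II}.$$

*Proof.* Write $\|h\|_L^2=\sum_sL_s\|h^{(s)}\|^2$, and let $\|\cdot\|_*$ be the dual norm. Under Rule I put $H=\operatorname{diag}(L_sI_{n_s})$. Under either rule, (2.1) then holds for $h$ supported on $J$. Such $h$ satisfy $h^THh\le\varrho_J\|h\|_L^2$, where
$$\varrho_J=\max\Big\{1,\Big\|\sum_{s\in J}L_s^{-1}H^{1/2}U_sU_s^TH^{1/2}\Big\|\Big\}\le n.$$
Hence $\nabla\phi$ is $\varrho_J$-Lipschitz. Also $\mathcal Q\ge K\,\mathbb En_J/n^{1/3}\ge\check Ln^{2/3}$, so $\delta^2\le\epsilon/\check L\le\tau$. Thus Lemma 3 applies.

We first show that
$$\mathbb E[\varrho_J^3n_J^{2/3}]\le2\omega^3\,\mathbb En_J^{2/3}.\tag{4.1}$$
Under Rule I this is clear, since $\varrho_J=1$. Under Rule II, the matrix defining $\varrho_J$ is a sum of independent positive semidefinite matrices of norm at most one, with mean $H/K\preceq I_n$. By the matrix Chernoff inequality [15], such a sum has norm at least $t\ge e$ with probability at most $n(e/t)^t$. The event $\varrho_J>\omega$ therefore contributes at most $n^5(3n)^{-8}\le1/2$ to the left side of (4.1). Since $\sum_sp_s\ge1$, we have $\mathbb En_J^{2/3}\ge\operatorname{Prob}\{J\ne\emptyset\}\ge1/2$. This proves (4.1).

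Now condition on $x_k$. Let $h=x_{k+1}-x_k$, let $h_0$ be the step on $J$ that exact gradients would give, and let $\xi$ be the gradient error on $J$. Lemma 3 gives $\mathbb E[\|\xi\|_*^2\mid J]\le2\varrho_J^2\delta^2$. The optimality condition and nonexpansiveness of $P_s$ (see [17, Lemmas 2 and 3]) give
$$\langle\nabla f(x_k)+\xi,h\rangle+\chi(x_{k+1})-\chi(x_k)\le-12\|h\|_L^2,\qquad\|h-h_0\|_L\le\tfrac1{12}\|\xi\|_*.$$
We combine the first inequality with (2.1) and the three estimates
$$|\langle\xi,h\rangle|\le6\|h\|_L^2+\frac{\|\xi\|_*^2}{24},\qquad \|h\|_L^2\ge\frac{\|h_0\|_L^2}2-\frac{\|\xi\|_*^2}{144},\qquad\frac{h^THh}2\le h_0^THh_0+\frac{\varrho_J\|\xi\|_*^2}{144}.$$
The result is
$$\Phi(x_{k+1})-\Phi(x_k)\le-3\|h_0\|_L^2+h_0^THh_0+\tfrac1{10}\varrho_J\|\xi\|_*^2.\tag{4.2}$$

For $s\in J$, the $s$th block of $h_0$ is $y_s=-\mathcal P_s(x_k)/(12L_s)$. Hence $\mathbb E\|h_0\|_L^2=\|\mathcal P(x_k)\|^2/(144K)$. Under Rule I, $h_0^THh_0=\|h_0\|_L^2$. Under Rule II, splitting into mean and variance as in [12] gives
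$$\mathbb Eh_0^THh_0\le K\sum_sp_s^2\|y_s\|^2+\sum_sp_sL_s\|y_s\|^2=2\,\mathbb E\|h_0\|_L^2.$$
Take expectations in (4.2) and use (4.1):
$$\mathbb E\Phi(x_{k+1})-\Phi(x_k)\le-\frac{\|\mathcal P(x_k)\|^2}{144K}+\frac{\gamma\omega^3\mathcal Q}K=\frac{\epsilon/2-\|\mathcal P(x_k)\|^2}{144K}.$$
Summing over $k$ proves $\mathbb E\|\mathcal P(x_R)\|^2\le\epsilon$.

The expected number of calls is at most
$$4T\tau^2\,\mathbb En_J^{2/3}/\gamma^2\le C\omega^6\mathcal Q^3\tau^2\Delta/\epsilon^3.$$
Under Rule I, $\mathcal Q=\sum_sn_s^{2/3}L_s$. Under Rule II, note that $K=L_f$ whenever $g_*$ exists. Subadditivity and concavity of $t^{2/3}$ give
$$\mathcal Q\le\sum_{s\notin g_*}L_sn_s^{2/3}+L_fr_{g_*}^{2/3}\le\sum_g\mathcal S_g^{2/3},$$
where the term for $g_*$ is omitted if that group does not exist. By Hölder's inequality, $\mathcal Q^3\le\log_2(2n)\,\mathcal S^2$. ∎

## 5 Lower complexity bound

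We first prove a bound in dimension 32. A weighted sum of independent copies then produces the dependence on the dimension and the blocks.

### 5.1 A hard function in dimension 32

Write $x=(t,z)\in\mathbb R\times\mathbb R^{31}$ and call $t$ the time. The function will increase with time, except in a narrow well that descends along a random curve. A deep well would be easy to see through the noise. Nested platforms therefore lower its surroundings, so that its relative depth is bounded for at least half of the time.

The design with a recursive curve, a well and platforms is due to Zhou, Liu and Suzuki [20]. We use different scales, and a cone that prevents stationary points while a platform is introduced. All properties we need are proved below.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Let $\eta=1/100$, let $D_*$ be a sufficiently large absolute constant, and let $T\ge D_*$.

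*The tree.* A node $v$ has an interval $I_v=[t_v,t_v+D_v)$ and a radius $R_v=D_v^{3/4}$. The root $o$ has $I_o=[0,T)$. If $D_v^{4/5}<D_*$, then $v$ is a leaf, and all of $I_v$ is called a *gap* of $v$.

Otherwise, fill $I_v$ from the left by alternating gaps of length $5R_v$ and child intervals of length $D_v^{4/5}$, starting with a gap. Continue as long as at least $5R_v$ remains after the child. The remainder is the last gap of $v$. The gaps of all nodes partition $[0,T)$.

For a child $w$ of $v$,
$$D_v^{1/2}\ll R_w=D_v^{3/5}\ll R_v=D_v^{3/4}\ll D_w=D_v^{4/5},\tag{5.1}$$
where each ratio is as small as we wish once $D_*$ is large. The children cover a fraction $1-O(D_v^{-1/20})$ of $I_v$, and lengths grow doubly exponentially towards the root. So the leaves cover at least half of $[0,T)$, and there are at least $T/(2D_*^{5/4})$ of them.

*The curve.* Let all $\theta_w,\theta'_w$ be independent and uniform on the unit ball of $\mathbb R^{31}$. Define entrances and exits by
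$$u_o=0,\qquad u_w=u_v+R_v\theta_w\ \text{ for a child $w$ of $v$},\qquad e_v=u_v+R_v\theta'_v.$$
Each gap of $v$ begins with five *phases* of length $R_v$. The curve $\gamma(t)$ starts the gap at the exit of the preceding child, or at $u_v$ if there is none. It ends the gap at the entrance of the next child, or at $e_v$ if there is none. It moves only in phase 2, along the segment between these points, with progress given by $\psi$ rescaled to that phase.

Thus $\|\gamma'\|\le6$ and $\|\gamma''\|\le C/R_v$ on the gap. Put $\gamma=0$ for $t<0$ and $\gamma=e_o$ for $t\ge T$.

*The platforms.* For a child $w$ of $v$, let $P_w=D_v-D_w+2(t_w-t_v)\in(0,3D_v]$ and
$$\pi_w(t)=\psi\Big(\frac{t-t_w}{R_v}+2\Big)\psi\Big(\frac{t_w+D_w-t}{R_v}+1\Big),\qquad\beta_w(t)=\psi\Big(\frac{t-t_w}{R_v}+3\Big)\psi\Big(\frac{t_w-t}{R_v}\Big).$$
In the gap before $w$, $\beta_w$ rises in phase 3, $\pi_w$ rises in phase 4, and $\beta_w$ falls in phase 5. In the gap after $w$, $\pi_w$ falls in phase 1.

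The cone profile is $\kappa_w(r)=\int_r^\infty\psi(y-1)\psi(5R_w-y)\,dy$. It is constant on $[0,1]$, has slope $-1$ on $[2,4R_w]$, and vanishes beyond $5R_w$. Define
$$\Pi_w(t,z)=P_w\pi_w(t)\,\psi\Big(4-\frac{\|z-u_w\|}{R_w}\Big)+\beta_w(t)\,\kappa_w(\|z-u_w\|),\qquad\Pi=\sum_{w\ne o}\Pi_w.$$

*The function.* Define $\Xi$ and $M$ by $\Xi(0)=0$, $M(0)=T$ and
$$\Xi'(t)=2\psi(t+1)-1,\qquad M'(t)=2\psi(t+2)\psi(T+1-t).$$
Then $\Xi(t)=t$ for $t\ge0$, $M(t)=T+2t$ on $[0,T]$, and $\Xi'-M'\le-1$ for $t\le T$. Finally, set
$$A(t)=M(t)-\sum_{w\ne o}\big(P_w\pi_w(t)+\kappa_w(0)\beta_w(t)\big),\qquad W(t,z)=\frac{\big(A(t)-\|z-\gamma(t)\|^2\big)_+^2}{A(t)},$$
$$\varphi(t,z)=\Xi(t)+2\eta\sqrt{1+\|z\|^2}-\Pi(t,z)-W(t,z).\tag{5.2}$$

**Lemma 4.** *The depth $A$ is positive, and the following hold for every realization.*

*(a) Let $t\in I_v$. The function $W(t,\cdot)$ and the functions $\Pi_w(t,\cdot)$ of all strict descendants $w$ of $v$ vanish outside $B(u_v,2R_v)$. Their sum is at most $3D_v$.*

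*(b) The gradient $\nabla\varphi$ is $C_0$-Lipschitz for an absolute constant $C_0$, and $\varphi(0)-\inf\varphi\le4T$.*

*(c) If $\|\nabla\varphi(t,z)\|\le\eta$, then $\|z-e_o\|\le1$.*

*Proof.* See Appendix. ∎

### 5.2 The cost of noise

Fix a leaf $\ell$. Let $v_0=\ell,v_1,\dots$ be the path from $\ell$ to the root. Write $D_j$ and $R_j$ for the length and radius of $v_j$; these do not depend on $\ell$. In this subsection, read the root interval as $[0,\infty)$. Define the deterministic weight
$$\omega_\ell(t)=\sum_jD_j^{-11/10}\,\mathbf 1\{t\in I_{v_j}\}.$$
A given $t$ lies in at most one node of each level $j$, and that node has at most $D_j$ leaves. Hence
$$\sum_\ell\omega_\ell(t)\le\sum_jD_j^{-1/10}\le C.\tag{5.3}$$

Let $\mathcal F_\ell$ be generated by the $\theta_w$ with $t_w\le t_\ell$ and the $\theta'_w$ with $t_w+D_w\le t_\ell$. Define a comparison function $\varphi_\ell$ as follows. For $t<t_\ell$ it equals $\varphi$. For $t\ge t_\ell$ it is obtained from (5.2) by deleting $W$ and every $\Pi_w$ with $w\notin\{v_0,v_1,\dots\}$. This function is $\mathcal F_\ell$-measurable.

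**Lemma 5.** *For every fixed $x=(t,z)$,*
$$\mathbb E\big[(\varphi(x)-\varphi_\ell(x))^2\mid\mathcal F_\ell\big]\le C\omega_\ell(t).$$

*Proof.* We may assume $t\ge t_\ell$. Let $j$ be the least index with $t\in I_{v_j}$. By Lemma 4(a), or by $M\le4T$ if $t\ge T$, we have $|\varphi(x)-\varphi_\ell(x)|\le4D_j$. This settles the case $j=0$, because $D_0\le D_*^{5/4}$.

Let $j\ge1$. Then $t$ lies after $I_{v_{j-1}}$. By Lemma 4(a), the difference can be nonzero only in two ways.

The first is that $\|z-u_w\|\le5R_{j-1}$, where $w$ is a child of $v_j$ later than $v_{j-1}$ with $\Pi_w(t,\cdot)\not\equiv0$. There is at most one such child, and it is determined by $t$. Since $\theta_w$ is independent of $\mathcal F_\ell$, this event has conditional probability at most $(5R_{j-1}/R_j)^{31}$.

The second is that $t$ lies in a gap of $v_j$ (or $t\ge T$), and $\|z-\gamma(t)\|\le2\sqrt{D_j}$. In this case $\gamma(t)$ is a convex combination, with deterministic weights, of two points. One is the exit of $v_{j-1}$ or of a later child. The other is the next entrance or the exit of $v_j$.

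Each of these points contains its own uniform vector, which is independent of $\mathcal F_\ell$ and is scaled by at least $R_{j-1}$. Take the point of weight at least $1/2$ and condition on all other vectors. Then $\gamma(t)$ is uniform on a ball of radius at least $R_{j-1}/2$. So the second event has conditional probability at most $(4\sqrt{D_j}/R_{j-1})^{31}$.

By (5.1), both probabilities are at most $CD_j^{-31/10}$. Multiplying by $16D_j^2$ proves the lemma. ∎

**Theorem 4.** *Let $T\ge D_*$ and $\tau>0$. Suppose a randomized algorithm makes $N\le c\tau^2T$ evaluations of $\varphi$, each with independent $N(0,\tau^2)$ noise. Then its output satisfies $\|\nabla\varphi\|\le\eta$ with probability at most $1/8$. The probability includes the choice of $\varphi$.*

*Proof.* Let $x_i=(t_i,z_i)$ be the queries. There are at least $cT$ leaves. By (5.3), some leaf $\ell$ satisfies
$$\mathbb E\sum_i\omega_\ell(t_i)\le C_2N/T$$
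with an absolute constant $C_2$. Fix this leaf. Modify the algorithm so that it stops, with output $0$, before any query that would raise $\sum_i\omega_\ell(t_i)$ above $32C_2N/T$. By Markov's inequality, this changes the run with probability at most $1/32$.

Let $\mathbb P$ be the joint law of all the vectors $\theta_w,\theta'_w$ and the run of the modified algorithm. Let $\mathbb P_\ell$ be the same law when the oracle evaluates $\varphi_\ell$ instead of $\varphi$. Under $\mathbb P_\ell$, the vectors outside $\mathcal F_\ell$ are independent of $\mathcal F_\ell$ and the run taken together. The chain rule for relative entropy and Lemma 5 give
$$\mathrm{KL}(\mathbb P_\ell\,\|\,\mathbb P)=\frac1{2\tau^2}\,\mathbb E_\ell\sum_i\big(\varphi(x_i)-\varphi_\ell(x_i)\big)^2\le\frac C{\tau^2}\,\mathbb E_\ell\sum_i\omega_\ell(t_i)\le\frac{CN}{\tau^2T}.$$
If the constant in the theorem is small enough, Pinsker's inequality bounds the total variation distance by $1/16$.

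Under $\mathbb P_\ell$, the exit $e_o$ is independent of the output and is uniform on a ball of radius $T^{3/4}$. So the $z$-part of the output lies within distance one of $e_o$ with probability at most $1/32$. By Lemma 4(c), the original algorithm succeeds with probability at most $1/32+1/16+1/32=1/8$. ∎

### 5.3 General block structure

From now on we assume that
$$\text{the blocks with }L_s\ge\hat L/2\text{ contain at least 32 coordinates in total.}\tag{5.4}$$
For equal constants this says $n\ge32$. It also holds whenever all blocks have dimension at least 32.

**Lemma 6.** *Under (5.4), there are matrices $O_i\in\mathbb R^{n\times32}$, whose columns together are orthonormal, and numbers $\lambda_i\ge\check L/2$, such that $H=\sum_i\lambda_iO_iO_i^T$ satisfies*
$$\|H\|\le L_f,\qquad\|H_{ss}\|\le L_s,\qquad\sum_i\lambda_i^{3/2}\ge c\,\mathcal S.$$

*Proof.* See Appendix. ∎

**Theorem 5.** *Assume (5.4) and $\epsilon\le c\check L\Delta$. Let the noise be $N(0,\tau^2)$ and let $x_1=0$. For every randomized algorithm that makes at most $c\,\mathcal S^2\tau^2\Delta/\epsilon^3$ calls, there is an instance of (1.1) satisfying Assumptions 2 and 3 on which its output $\bar x$ obeys*
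$$\operatorname{Prob}\{\|\nabla f(\bar x)\|^2\le\epsilon\}\le1/4.$$

*Proof.* Take $O_i$ and $\lambda_i$ from Lemma 6. Put $Z=\sum_i\lambda_i^{3/2}=\operatorname{tr}(H^{3/2})/32$ and
$$w_i=\frac{\lambda_i^{3/2}}Z,\qquad\nu_i=\frac{2C_0w_i\epsilon}{\eta^2\lambda_i},\qquad\rho_i^2=\frac{C_0\nu_i}{\lambda_i},\qquad T_i=\frac{w_i\Delta}{4\nu_i}=\frac{\eta^2\lambda_i\Delta}{8C_0\epsilon}.$$
The assumption on $\epsilon$ gives $T_i\ge D_*$. Let $\varphi^{(i)}$ be independent functions of the form (5.2), with $T=T_i$, and set
$$f(x)=\sum_i\nu_i\,\varphi^{(i)}(O_i^Tx/\rho_i).$$
By Lemma 4(b), $f$ satisfies (2.1) with the matrix $H$ of Lemma 6, and $f(0)-\inf f\le\sum_iw_i\Delta=\Delta$.

Call the index $i$ *solved* if $\|\nabla\varphi^{(i)}(O_i^T\bar x/\rho_i)\|\le\eta$. An algorithm for $f$ yields an algorithm for $\varphi^{(i)}$, with noise level $\tau/\nu_i$, that draws the other summands itself. The budget allowed by Theorem 4 is
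$$c\,\frac{\tau^2T_i}{\nu_i^2}=c'\,\frac{\lambda_i^3}{w_i^2}\,\frac{\tau^2\Delta}{\epsilon^3}=c'Z^2\,\frac{\tau^2\Delta}{\epsilon^3},$$
where $c'$ is absolute. This budget is the same for every $i$. Since $Z\ge c\,\mathcal S$, each index is solved with probability at most $1/8$.

The gradients of the summands are orthogonal. An unsolved index contributes more than $(\nu_i\eta/\rho_i)^2=2w_i\epsilon$ to $\|\nabla f(\bar x)\|^2$. So success requires the solved indices to have total weight at least $1/2$. By Markov's inequality, this has probability at most $1/4$. The bound holds on average over $f$, and hence for some realization. ∎

As in [17], call an output an *$(\epsilon,1/2)$-solution* if its squared gradient norm exceeds $\epsilon$ with probability at most $1/2$. For (1.2), use $\mathcal P$ in place of the gradient. Let $N^*(\epsilon)$ be the least number of calls with which some algorithm finds such a solution on every admissible instance.

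**Corollary 1.** *Assume (5.4) and $\epsilon\le c\check L\min\{\tau,\Delta\}$.*

*(a) For problem (1.1) under Assumptions 1–3,*
$$c\,\frac{\mathcal S^2\tau^2\Delta}{\epsilon^3}\le N^*(\epsilon)\le C\,\frac{\mathcal S^2\tau^2\Delta}{\epsilon^3}.\tag{5.5}$$

*(b) If the blocks have equal size and $\epsilon\le\tau\check L^2/L_f$, then (5.5) holds for (1.1) without Assumption 3.*

*(c) For problem (1.2) under Assumptions 1–3, in the worst case over $X$ and $\chi$, (5.5) holds with an extra factor $\ln^7(3n)$ on the right. If the blocks have equal size and $L_f\ge\bar L$, neither this factor nor Assumption 3 is needed.*

*Proof.* All lower bounds follow from Theorem 5. For the upper bounds, run the methods with accuracy $\epsilon/4$ and stop them at four times the stated bound on the expected number of calls. By Markov's inequality, this gives an $(\epsilon,1/2)$-solution. Part (a) now follows from Theorem 1, and the first claim in (c) from Rule II.

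For equal sizes,
$$\mathcal S^2=(n\bar L/b)^2\min\{L_f,\bar L\}.$$
Theorem 2 gives the coefficient $(n\bar L/b)^2L_f$, and Rule I gives $(n\bar L/b)^2\bar L$. This proves the remaining claims. ∎

**Remark 2.** Taking $L_s=\hat L$ in part (b) gives (1.3) under exactly the Lipschitz conditions on $f$ used in [17]. Taking $b=1$ and $L_1=L_f$ gives $N^*(\epsilon)=\Theta(n^2L_f^3\tau^2\Delta/\epsilon^3)$ for every $n\ge32$. In terms of the unsquared target $\|\nabla f\|\le\varepsilon$, this is the rate $n^2\varepsilon^{-6}$.

## 6 Concluding remarks

With independent noise in the function values, the block structure enters the complexity of nonconvex optimization through the single number $\mathcal S$. The two sides of the proof reach it by different routes. In the upper bound it balances the noise against the variance of the gradient at a perturbed point. In the lower bound it comes from dividing the gap and the accuracy among many problems of fixed dimension.

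Several questions are left open here.

1. We have not optimized the threshold 32. Some threshold is to be expected, since one-dimensional problems are much easier when values are exact [3].
2. We do not know whether the logarithmic factor in Corollary 1(c) can be removed.
3. For blocks of very different sizes, we do not know whether (5.5) holds without Assumption 3.
4. The hard function is spread over a region whose diameter grows as $\epsilon\to0$. A lower bound for the Frank–Wolfe gap on a fixed bounded set would need another construction.

## 7 Appendix

**Proof of Lemma 3.** Each $q_i$ is uniform on the sphere. By the divergence theorem, as in [5], one copy has mean $\mathbb E\nabla\phi(\delta y)$, with $y$ uniform on the unit ball. Its bias is therefore at most $\varrho\delta$.

In the basis $(q_i)$, each coordinate of its error is the sum of a Taylor remainder of size at most $\varrho\delta/2$ and a centered noise of variance at most $\tau^2/(2\delta^2)$. With $T'=\lceil d\tau^2/\delta^4\rceil\ge d$ copies, the mean squared error is at most
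$$\varrho^2\delta^2+\frac d{T'}\Big(\frac{\varrho^2\delta^2}4+\frac{\tau^2}{2\delta^2}\Big)\le2\varrho^2\delta^2.$$
The number of calls is $2dT'\le4d^2\tau^2/\delta^4$. ∎

**Proof of Lemma 4.** We first estimate $A$. For $t\in I_v$, every non-root node on the path from the root to $v$ has $\pi_w(t)=1$ and $\beta_w(t)=0$. Their heights telescope, so
$$M(t)-\sum_{w\text{ on this path}}P_w=D_v+2(t-t_v)\in[D_v,3D_v].\tag{7.1}$$

If $t$ lies in a gap of $v$, at most one further $\Pi_w(t,\cdot)$ is nonzero. It belongs to a child $w$ with $t\ge t_w-3R_v$. Subtracting its height, which is at most $P_w+5R_w$, leaves at least $D_w-6R_v-5R_w$. Therefore, on every gap of $v$,
$$\tfrac12D_v^{4/5}\le A\le3D_v,\qquad|A'|\le CD_v^{1/4},\qquad|A''|\le C.$$
Outside $[0,T)$ we have $A=M\in[T-4,3T+2]$. For large $D_*$ it follows that, at all times,
$$A\ge8,\qquad|A'|\le\sqrt A,\qquad|A''|\le C,\qquad\sqrt A\,\|\gamma''\|\le C.\tag{7.2}$$

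(a) The bound on the sum follows from (7.1) and the definition of $A$. For the supports, use induction from the leaves.

For a child $w$ of $v$, (5.1) gives $B(u_w,5R_w)\subset B(u_v,2R_v)$. This handles $\Pi_w$ and, by induction, all times in $I_w$. On a gap of $v$, the curve stays within $\frac32R_v$ of $u_v$, and the well has radius $\sqrt A\le\sqrt{3D_v}\le R_v/2$.

(b) We have $\Pi+W\le M\le3T+2$, $\Xi\ge-1$ and $\varphi(0)\le0$. This gives the bound on the gap.

The gradient of $\varphi$ is locally Lipschitz, so it remains to bound the Hessian almost everywhere. Each $\Pi_w$ has Hessian bounded by $C$. Indeed, with $v$ the parent of $w$, we have $P_w\le3D_v\le3R_w^2\le3R_v^2$. Also $\kappa_w\le5R_w$, its first two derivatives are bounded, and it is constant on $[0,1]$.

At a given time, the nodes with $\Pi_w(t,\cdot)\not\equiv0$ form a chain in the tree. Moreover, $\Pi_v$ is constant on $I_v\times B(u_v,3R_v)$. By (a), at most one $\Pi_w$ has a nonzero Hessian at almost any point.

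For the well, put $q=\|z-\gamma(t)\|^2$. Where $q<A$ we have $W=A-2q+q^2/A$. Its first derivatives in $(A,q)$ are bounded by $2$, and its second derivatives by $2/A$. By (7.2), on this set $|A'|$ and $\|\nabla q\|$ are at most $C\sqrt A$, while $|A''|$ and $\|\nabla^2q\|$ are at most $C$. The chain rule gives $\|\nabla^2W\|\le C$. The first two terms of (5.2) also have bounded Hessians.

(c) Suppose $\|\nabla\varphi(t,z)\|\le\eta$, and let $r=\|z-\gamma(t)\|$. Then $\|\nabla_z(\Pi+W)\|\le3\eta$.

If $\beta_w(t)\ne0$, then $\gamma(t)=u_w$. If $\pi_w(t)\ne0$, then $\|\gamma(t)-u_w\|\le2R_w$. Hence every $\Pi_w(t,\cdot)$ takes its maximum value throughout $B(\gamma(t),1)$, and is nonincreasing along rays from $\gamma(t)$. The well is radial about $\gamma(t)$ and is also nonincreasing along these rays. The radial derivatives therefore cannot cancel, and each has size at most $3\eta$. In particular,
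$$\|\nabla_zW\|=4r(1-r^2/A)_+\le3\eta.\tag{7.3}$$

*Case 1: $r^2>A/2$.* Then $r>2$. If $t<0$, then $\gamma=0$ and $\Pi=0$. The radial derivative of $\varphi$ is then at least $2\eta r/\sqrt{1+r^2}>\eta$, a contradiction.

Now let $t\ge0$. The derivative $\partial_t\Pi$ can be positive only in phases 3 and 4 before a child $w$ of some node $v$. In phase 3 it is at most $10R_w/R_v\le1/4$. In phase 4 we have $\beta_w=1$, so the slope of the cone excludes $2\le r\le4R_w$. For $r>4R_w$ the derivative is zero. Thus $\partial_t\Pi\le1/4$.

By (7.2) and (7.3),
$$|\partial_tW|\le2|A'|(1-r^2/A)_++\|\gamma'\|\,\|\nabla_zW\|\le3\eta+18\eta.$$
Therefore $\partial_t\varphi\ge1-1/4-21\eta>\eta$, again a contradiction.

*Case 2: $r^2\le A/2$.* By (7.3), $r\le3\eta/2<1$. Near this point, $\Pi+W=M-2r^2+r^4/A$. The derivative of $r^2$ in the direction $(1,\gamma'(t))$ is zero. If $t\le T$, the derivative of $\varphi$ in that direction is at most
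$$\Xi'-M'+12\eta+|A'|/A^2\le-1+12\eta+8^{-3/2}<-\tfrac12.$$
This is impossible, because $\|(1,\gamma')\|\le7$ and $\|\nabla\varphi\|\le\eta$. Hence $t>T$, and $\|z-e_o\|=r<1$. ∎

**Proof of Lemma 6.** Consider a class $\mathcal B_j$ and a number $K$ with
$$\max_{s\in\mathcal B_j}L_s\le K\le\min\{L_f,\Gamma_j\}.$$
Call $\sum_{s\in J}L_s$ the weight of a set $J$ of blocks. Start with singletons, and merge two sets whenever their total weight is at most $K$. At the end, all sets but at most one have weight in $(K/2,K]$. These heavy sets have total weight at least $\Gamma_j/2$, so their number $h$ is at least $\Gamma_j/(2K)$.

For each heavy set $J$ and each $i\le2^j$, normalize the vector $\sum_{s\in J}\sqrt{L_s}\,U_s\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector of the block. This gives $2^jh$ orthonormal vectors supported on $\mathcal B_j$. Giving any subset of them the eigenvalue $K/2\ge\check L/2$ respects the bounds on $\|H\|$ and $\|H_{ss}\|$.

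If $2^jh\ge32$, these vectors supply at least $2^jh/64$ matrices $O_i$. Their contribution to $\sum_i\lambda_i^{3/2}$ is at least
$$c\,2^j\Gamma_j\sqrt K.\tag{7.4}$$
By comparison, the class contributes at most $2^{j+1}\Gamma_j\min\{L_f,\Gamma_j\}^{1/2}$ to $\mathcal S$.

Suppose the classes with $j\ge5$ contribute at least $\mathcal S/2$. Apply the construction to each of them, with $K=\min\{L_f,\Gamma_j\}$. Their supports are disjoint, so (7.4) proves the lemma.

Otherwise, one class with $j\le4$ contributes at least $\mathcal S/10$. If $\Gamma_j>64\hat L$, apply the construction to this class with $K=\min\{L_f,\Gamma_j/64\}$. Then $h\ge32$, and (7.4) again suffices. If $\Gamma_j\le64\hat L$, then $\mathcal S\le C\hat L^{3/2}$. In that case take $\lambda_1=\hat L/2$, and let $O_1$ consist of 32 coordinate vectors provided by (5.4). ∎
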